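\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eop}{\hfill$\diamondsuit$\bigskip}
\newcommand{\refitem}{\par\noindent\hangindent2.3em\hangafter1 }
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large Fixed-$b$ Subsampling Revisited: A Short Proof of the Validity of P-value Calibration}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the block length is a fixed fraction $b$ of the sample size, the subsampling p-value of a time series is not asymptotically uniform. Shao and Politis (2013) found its limiting null distribution and used a second round of subsampling to calibrate confidence regions and bands. In this article, we prove their three theorems by one short argument that never looks at more than finitely many blocks at a time. The first stage is a computation of moments, and the second is an average over adjacent windows. The argument needs neither uniform control of remainder terms nor mixing, and for a finite dimensional parameter it needs no tightness in a function space. Separately, we examine their conditions on the Gaussian limit. The condition on ties holds for every nonzero limit. The continuity condition fails at zero, and we state the calibration result in a form that allows for this.

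\bigskip
\noindent Keywords: Calibration, Fixed-$b$ asymptotics, Method of moments, Subsampling.
\end{abstract}

\section{Introduction}

Subsampling [Politis and Romano (1994), Politis et al. (1999)] estimates the distribution of a statistic by recomputing it on blocks of $l$ consecutive observations out of $n$. The classical theory lets $l/n\to0$, so its limits carry no trace of the block length. Kiefer and Vogelsang (2005) showed, for robust testing, that more can be learned by holding the ratio $b$ of bandwidth to sample size fixed. In that regime the subsampling distribution has a random limit [Lahiri (2001)], but Shao and Politis (2013) observed that the p-value can still be calibrated. Their Theorem 1 gives the limiting null distribution of the p-value for a finite dimensional parameter. Their Theorem 2 says that a second round of subsampling estimates this distribution consistently, and their Theorem 3 does both for the marginal distribution function.

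The proofs that we know of treat all blocks simultaneously. At the first stage, Shao and Politis (2013) linearize the estimators uniformly over the blocks. They bound the resulting error by the proportion of $\epsilon$-ties, check the almost sure continuity of two integral functionals on the Skorokhod space, and let $\epsilon\downarrow0$. At the second stage they use another $\epsilon$-tie functional to compare the estimator with an infeasible one centered at the true parameter, and then appeal to the strong mixing argument of Politis et al. (1999). The closest later work is Volgushev and Shao (2014), who avoid a case by case study of remainders. They derive the weak convergence of the whole family of subsample estimators from that of a sequential empirical process by compact differentiability, and apply it to fixed-$b$ p-values among other statistics.

In this paper, we replace these steps by two observations. First, the $d$-th moment of the p-value is the probability that $d$ randomly chosen block statistics are all at least as large as the full sample statistic. Only $d$ blocks have to be handled, and for them Slutsky's theorem is enough. Second, the p-values of $M$ adjacent windows are asymptotically independent, because Brownian motion has independent increments. An average over all windows hardly changes under a short shift, so its error is asymptotically at most $M^{-1/2}$, for every $M$. Both devices are old. Moments are a classical route to limit theorems for occupation times [Darling and Kac (1957)], and the passage from finite dimensional distributions to integral functionals is treated in general by Cremers and Kadelka (1986). Averaging over shifts is familiar from van der Corput's inequality and the mean ergodic theorem. Our contribution is to show that these two devices suffice here, and under weaker assumptions. What we need of them is proved in full.

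Section~\ref{sec:mean} explains the first device for the sample mean. Sections~\ref{sec:finite} and~\ref{sec:infinite} state the results for finite and infinite dimensional parameters, with the theorems numbered as in the arXiv version of Shao and Politis (2013). Section~\ref{sec:conclusion} has closing remarks, and the proofs are collected in Section~\ref{sec:appendix}.

\section{Inference for the mean}
\label{sec:mean}

Throughout, $\{X_t\}_{t\in\Z}$ is strictly stationary, the block length satisfies $1\le l\le n$ and $l/n\to b\in(0,1]$, and $N=n-l+1$ is the number of blocks. We write $\to_D$ for convergence in distribution.

The mean $\mu$ of a real series shows the idea with the least notation. Let $\bar X_{j,j+l-1}$ be the average of $X_j,\dots,X_{j+l-1}$ and $\bar X_n=\bar X_{1,n}$. Label the blocks by $u\in(0,1]$ through $j=\lceil Nu\rceil$, and put
\[Z_n(u)=\sqrt l\,|\bar X_{j,j+l-1}-\bar X_n|-\sqrt n\,|\bar X_n-\mu|.\]
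The two sided subsampling p-value $p_n$ is the proportion of blocks for which this difference is nonnegative. Thus $p_n=\int_0^1\one\{Z_n(u)\ge0\}\,du$ exactly, and Fubini's theorem gives
\[\E(p_n^d)=\int_{(0,1]^d}P\{Z_n(u_1)\ge0,\dots,Z_n(u_d)\ge0\}\,du_1\cdots du_d .\]
The integrand depends on the joint distribution of just $d+1$ sample means. It converges when these are jointly asymptotically normal and ties have probability zero in the limit. Bounded convergence then gives the limit of every moment of $p_n$, and since $0\le p_n\le1$, the limiting distribution. Nothing in this argument is special to the mean, as the next two sections show.

\section{Finite dimensional parameter}
\label{sec:finite}

\subsection{Subsampling}

Let $\theta\in\R^k$ be the true value of the parameter and let $\|\cdot\|$ be any norm on $\R^k$. Write $\hat\theta_{j,j+l-1}=\hat\theta_l(X_j,\dots,X_{j+l-1})$ for the estimator computed from a block, and $\hat\theta_n=\hat\theta_{1,n}$. Given $Y_h=\psi(X_h)$, where $\psi$ is typically the influence function, define remainders and partial sums by
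\begin{equation}
\label{eq:linear}
\hat\theta_{j,j+l-1}=\theta+\frac1l\sum_{h=j}^{j+l-1}Y_h+R_{j,j+l-1},\qquad
S_n(r)=\frac1{\sqrt n}\sum_{h=1}^{\lfloor nr\rfloor}Y_h,\quad r\in[0,1].
\end{equation}
We make two assumptions.

\medskip
(B.1) The finite dimensional distributions of $S_n$ converge to those of $W=\Sigma^{1/2}B$, where $\Sigma$ is positive definite and $B$ is a standard Brownian motion in $\R^k$.

(B.2) $\sqrt n\,\|R_{1,n}\|=o_p(1)$.
\medskip

\noindent They are implied by (A.1) and (A.2) of Shao and Politis (2013), which require in addition that $S_n$ converge in the Skorokhod space and that $\sqrt l\max_{j\le N}\|R_{j,j+l-1}\|=o_p(1)$.

The p-value at $\theta$ is
\[p_n=\frac1N\sum_{j=1}^N\one\left\{\sqrt l\,\|\hat\theta_{j,j+l-1}-\hat\theta_n\|\ge\sqrt n\,\|\hat\theta_n-\theta\|\right\}.\]
For a path $x$ on $[0,1]$ and $u\in(0,1]$, set $r=(1-b)u$ and
\[\Delta_u(x)=\frac{x(r+b)-x(r)-bx(1)}{\sqrt b},\qquad \Phi_u(x)=\|\Delta_u(x)\|-\|x(1)\|.\]
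Finally, let
\[G=\int_0^1\one\{\Phi_u(W)\ge0\}\,du,\qquad F(x)=P(G\le x).\]
For $b<1$, the substitution $r=(1-b)u$ shows that $G$ is the variable $\widetilde G(b;k)$ of Shao and Politis (2013). The present form also makes sense at $b=1$.

\begin{theorem}
\label{th:one}
Under (B.1) and (B.2), $p_n\to_D G$. When $k=1$, the distribution of $G$ depends only on $b$.
\end{theorem}

\subsection{Double subsampling}

For $k\ge2$ the function $F$ generally depends on $\Sigma$ and must be estimated. Choose a window width $n'$ and let $l'=\lceil n'b\rceil$, $N'=n'-l'+1$ and $T=n-n'+1$. The window starting at $t$ has the p-value
\[q_t=\frac1{N'}\sum_{j=t}^{t+N'-1}\one\left\{\sqrt{l'}\,\|\hat\theta_{j,j+l'-1}-\hat\theta_{t,t+n'-1}\|\ge\sqrt{n'}\,\|\hat\theta_{t,t+n'-1}-\hat\theta_n\|\right\}.\]
This is defined for every $t\ge1$, although only $q_1,\dots,q_T$ are observed. Put
\[Q_n(x)=\frac1T\sum_{t=1}^T\one(q_t\le x),\qquad c_n(\alpha)=\inf\{x:Q_n(x)\ge\alpha\}.\]
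The calibrated confidence region consists of the parameter values whose p-value is at least $c_n(\alpha)$, so its coverage probability is $P\{p_n\ge c_n(\alpha)\}$.

\begin{theorem}
\label{th:two}
Assume (B.1), (B.2), $n'\to\infty$ and $n'/n\to0$.

(i) If $F$ is continuous at every point of a closed interval $C$, bounded or not, then $\sup_{x\in C}|Q_n(x)-F(x)|=o_p(1)$.

(ii) If $F$ is continuous on $(0,1)$ and $F(0)<\alpha<F(1-)$, then $P\{p_n\ge c_n(\alpha)\}\to1-\alpha$.
\end{theorem}

Theorem 2 of Shao and Politis (2013) assumes, besides their standing conditions, that $X_t$ is strong mixing and that $G$ has a continuous distribution. Under that assumption we may take $C=\R$, and $F(0)=0$, $F(1-)=1$. Their statement is therefore contained in Theorem~\ref{th:two}. Remark~\ref{rem:atom} explains why we use the more general form.

\begin{remark}
Dropping the mixing condition enlarges the class of series. The autoregression $X_t=X_{t-1}/2+\epsilon_t$ with independent Bernoulli$(1/2)$ errors is not strong mixing [Andrews (1984)]. Its sample mean satisfies (B.1) and (B.2), since $\sum_{t=1}^n(X_t-2\epsilon_t)=X_0-X_n$ is bounded.
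\end{remark}

\section{Infinite dimensional parameter}
\label{sec:infinite}

\subsection{Marginal distribution function}

Now let $X_t$ be real and take $\theta=m$, where $m(s)=P(X_0\le s)$. Let $\hat\theta_{j,j+l-1}$ be the empirical distribution function of the block and let $\|\cdot\|$ be the supremum norm. Then (\ref{eq:linear}) holds with $Y_h(s)=\one(X_h\le s)-m(s)$ and no remainder. Write $K_n(s,r)$ for the value of $S_n(r)$ at $s$. As in Shao and Politis (2013), we assume the following.

\medskip
(B.3) $K_n$ converges weakly in the Skorokhod space $D([-\infty,\infty]\times[0,1])$ to a centered Gaussian process $K$ with covariance $(r\wedge r')\Gamma(s,s')$, where $\Gamma(s,s')=\sum_{h\in\Z}\mathrm{cov}\{Y_0(s),Y_h(s')\}$.
\medskip

\noindent Set $W(r)=K(\cdot,r)$ and define $p_n,\Phi_u,G,F,q_t,Q_n$ and $c_n$ by the formulas of Section~\ref{sec:finite}. Then $G$ and $Q_n$ are the quantities $J(b)$ and $J_{n,n'}$ of Shao and Politis (2013), and $P\{p_n\ge c_n(\alpha)\}$ is the coverage probability of their calibrated band. Their condition $\widetilde V_b(r,0)=0$ gives

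\medskip
(B.4) $P\{\Phi_u(W)=0\}=0$ for every $u\in(0,1]$.

\begin{theorem}
\label{th:three}
Assume (B.3) and (B.4). (a) We have $p_n\to_D G$. (b) If $n'\to\infty$ and $n'/n\to0$, then statements (i) and (ii) of Theorem~\ref{th:two} hold.
\end{theorem}

This contains their Theorem 3. Part (b) of that theorem also assumes strong mixing, continuity of $F$, and $P\{|\Phi_u(W)|=\epsilon\}=0$ for every $\epsilon>0$.

\subsection{The conditions on the limit}

Shao and Politis (2013) left their conditions on $\Phi_u(W)$ and $G$ unverified, and conjectured that they hold widely. The next result decides both. It is not used in the proofs of Theorems~\ref{th:one}--\ref{th:three}.

\begin{proposition}
\label{prop:limit}
Assume either (B.1), or (B.3) with $\Gamma$ not identically zero. Then (a) $\Phi_u(W)$ has a continuous distribution for every $u$; (b) $F$ is continuous on $(0,1)$; (c) $F(0)>0$, and $F(0)<F(1-)$ if $b<1$.
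\end{proposition}

\begin{remark}
\label{rem:atom}
The atom of $G$ at zero is not new: it underlies the coverage bound of Huang and Shao (2016). It means that $F$ is never continuous on the whole line (if $\Gamma\equiv0$, then $G=1$), so a calibration theorem that assumes this applies to no series. Our proofs make no use of this fact. By Proposition~\ref{prop:limit}, our Theorems~\ref{th:two} and~\ref{th:three} apply with no condition on the limit other than that it be nonzero. The estimator $Q_n$ is uniformly consistent on compact subintervals of $(0,1)$, and the coverage tends to $1-\alpha$ whenever $P(G=0)<\alpha<P(G<1)$. This range is nonempty for every $b<1$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Fixed-$b$ calibration rests on stationarity, on the joint Gaussian limit of finitely many block estimators, and on the absence of ties in that limit. These give the null distribution of the p-value. Applied to adjacent windows, they also give all the independence that the second stage needs.

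We end with three questions that the argument leaves aside. (1) It gives no rate for the coverage error. (2) A block bootstrap sample is not a stretch of the original series, so for a nonlinear estimator its remainder cannot be handled by stationarity alone. (3) For the spectral distribution function, Shao and Politis (2013) rely on a conjectured two parameter limit theorem. Lemma~\ref{lem:moments} below suggests working with finitely many blocks there as well, but we have not done so.

\section{Appendix}
\label{sec:appendix}

\begin{lemma}
\label{lem:moments}
Let $Z_{n,i}$ and $Z_i$, $0\le i<M$, be measurable real processes on $(0,1]$. Suppose that the joint finite dimensional distributions of $(Z_{n,i})_i$ converge to those of $(Z_i)_i$, and that $P\{Z_i(u)=0\}=0$ for all $i$ and $u$. Let $A_{n,i}=\int_0^1\one\{Z_{n,i}(u)\ge0\}\,du$ and define $A_i$ likewise. Then $(A_{n,i})_i\to_D(A_i)_i$.
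\end{lemma}

\noindent Proof of Lemma~\ref{lem:moments}: For any $i_1,\dots,i_d$, with repetitions allowed, Fubini's theorem gives
\[\E(A_{n,i_1}\cdots A_{n,i_d})=\int_{(0,1]^d}P\Big\{\min_{a\le d}Z_{n,i_a}(u_a)\ge0\Big\}\,du_1\cdots du_d .\]
The minimum converges in distribution to $\min_aZ_{i_a}(u_a)$, which has no atom at zero. By bounded convergence the integral tends to $\E(A_{i_1}\cdots A_{i_d})$. This suffices, because polynomials are dense in $C([0,1]^M)$.
\eop

\noindent Proof of Theorem~\ref{th:one}: The only convergence we use is the following immediate consequence of (B.1):
\begin{equation}
\label{eq:norms}
\Big\|\sum_ia_iS_n(r_i)\Big\|\to_D\Big\|\sum_ia_iW(r_i)\Big\|,
\end{equation}
jointly for any finite collection of finite linear combinations. We have $p_n=\int_0^1\one\{Z_n(u)\ge0\}\,du$, where
\[Z_n(u)=\sqrt l\,\|\hat\theta_{j,j+l-1}-\hat\theta_n\|-\sqrt n\,\|\hat\theta_n-\theta\|,\qquad j=\lceil Nu\rceil.\]
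Fix $u$, so that $j/n\to r=(1-b)u$. By stationarity, $\sqrt l\,\|R_{j,j+l-1}\|$ is distributed as $\sqrt l\,\|R_{1,l}\|=o_p(1)$. Likewise, the norm of a sum of $h=o(n)$ consecutive $Y$'s is distributed as $\sqrt h\,\|S_h(1)\|$. This is $o_p(\sqrt n)$, because the variables $\|S_h(1)\|$, $h\ge1$, are bounded in probability by (\ref{eq:norms}). We may thus move the ends of the block to $\lfloor nr\rfloor+1$ and $\lfloor n(r+b)\rfloor$, and (\ref{eq:linear}) yields
\[\sqrt l\,(\hat\theta_{j,j+l-1}-\hat\theta_n)=\sqrt{n/l}\,\{S_n(r+b)-S_n(r)-(l/n)S_n(1)\}+o_p(1).\]
Since $l/n\to b$ and $\sqrt n(\hat\theta_n-\theta)=S_n(1)+o_p(1)$, we obtain
\begin{equation}
\label{eq:approx}
Z_n(u)=\Phi_u(S_n)+o_p(1)\quad\mbox{for each fixed }u.
\end{equation}
By (\ref{eq:norms}), the finite dimensional distributions of $Z_n$ converge to those of $u\mapsto\Phi_u(W)$.

It remains to exclude ties. The jointly Gaussian vectors $\Delta_u(W)$ and $W(1)$ are uncorrelated, hence independent. Also $\|W(1)\|$ has no atoms, because $W(1)$ has a density and the spheres of a norm are Lebesgue null. So $P\{\Phi_u(W)=0\}=0$, and Lemma~\ref{lem:moments} gives $p_n\to_DG$. When $k=1$, changing $\Sigma$ or the norm multiplies $\Phi_u(W)$ by a positive constant and leaves $G$ unchanged.
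\eop

\noindent Proof of Theorem~\ref{th:two}: Fix $M\ge1$. We first show that, for any sequence of integers $t=t_n\ge1$,
\begin{equation}
\label{eq:indep}
(q_{t+in'})_{0\le i<M}\to_D(G_i)_{0\le i<M},
\end{equation}
where the $G_i$ are independent copies of $G$. Let $Z^{t}$ be the process $Z_{n'}$ of the previous proof, computed from $X_t,\dots,X_{t+n'-1}$ with block length $l'$. By the triangle inequality,
\[q_t=\int_0^1\one\{Z^t(u)+e_t\ge0\}\,du,\qquad|e_t|\le\sqrt{n'}\,\|\hat\theta_n-\theta\|=O_p(\sqrt{n'/n})=o_p(1).\]
The window starting at $1+in'$ has the partial sum process
\[r\mapsto\sqrt M\,\{S_{Mn'}((i+r)/M)-S_{Mn'}(i/M)\},\qquad0\le i<M.\]
The same formula with $W$ in place of $S_{Mn'}$ defines independent copies $W_i$ of $W$. Apply (\ref{eq:approx}) in each window, as stationarity permits, and then (\ref{eq:norms}). It follows that the joint finite dimensional distributions of the $Z^{1+in'}$ converge to those of the processes $u\mapsto\Phi_u(W_i)$. By stationarity and Slutsky's theorem, the same is true of $Z^{t+in'}+e_{t+in'}$. Lemma~\ref{lem:moments} now gives (\ref{eq:indep}).

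Let $x$ be a continuity point of $F$ and put $I_t=\one(q_t\le x)$. A shift of the index by $h$ changes $\sum_{t=1}^TI_t$ by at most $h$. Averaging over the shifts $h=in'$, $0\le i<M$, we get
\[\E|Q_n(x)-F(x)|\le\frac{Mn'}T+\max_{1\le t\le T}\E\Big|\frac1M\sum_{i=0}^{M-1}I_{t+in'}-F(x)\Big|.\]
The first term tends to zero. By (\ref{eq:indep}), with $t_n$ chosen to attain the maximum, the second tends to $\E|M^{-1}\sum_i\one(G_i\le x)-F(x)|\le M^{-1/2}$. Since $M$ is arbitrary, $Q_n(x)\to F(x)$ in probability.

Both assertions follow by monotonicity. For (i), take a finite grid in $C$, including its finite endpoints, that cuts $C$ into pieces on which $F$ varies by at most $\delta$. The supremum over $C$ exceeds the maximum over the grid by at most $\delta$. For (ii), given a small $\delta>0$, choose $y,z\in(0,1)$ with $F(y)=\alpha-\delta$ and $F(z)=\alpha+\delta$. With probability tending to one, $Q_n(y)<\alpha<Q_n(z)$ and hence $y\le c_n(\alpha)\le z$. Therefore
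\[P(p_n\ge z)-o(1)\le P\{p_n\ge c_n(\alpha)\}\le P(p_n\ge y)+o(1).\]
As $p_n\to_DG$, the two bounds tend to $1-\alpha-\delta$ and $1-\alpha+\delta$.
\eop

\noindent Proof of Theorem~\ref{th:three}: The two proofs above apply as written in the supremum norm. The remainders are zero, ties are excluded by (B.4), and the form of the covariance of $K$ shows that the $W_i$ are independent copies of $W$. The functions of $s$ involved are right continuous and vanish at $\pm\infty$, so their norms are suprema over the rationals and are measurable. We need only check that $W$ is continuous in norm, which makes $u\mapsto\Phi_u(W)$ a measurable process, and that (B.3) implies (\ref{eq:norms}).

Recall the definitions [Bickel and Wichura (1971)]. The Skorokhod space consists of the uniform limits of right continuous step functions on rectangular grids. Convergence $x_n\to x$ means that $\sup_{s,r}|x_n(s,r)-x(\kappa_n(s),\lambda_n(r))|\to0$ for some increasing homeomorphisms $\kappa_n,\lambda_n$ of the two axes that tend to the identity.

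By the first definition, $W$ is right continuous with left limits in norm. It has no jumps, almost surely, because $K(s,\cdot)$ is a multiple of a Brownian motion for each rational $s$. Next, suppose that $x_n\to x$ and that $r\mapsto x(\cdot,r)$ is continuous in norm. Since $\kappa_n$ does not affect a supremum over $s$,
\[\Big\|\sum_ia_ix_n(\cdot,r_i)\Big\|=\Big\|\sum_ia_ix(\cdot,\lambda_n(r_i))\Big\|+o(1)\to\Big\|\sum_ia_ix(\cdot,r_i)\Big\|.\]
So (\ref{eq:norms}) follows from (B.3) by the continuous mapping theorem.
\eop

This completes the proofs of the three theorems. We turn to the supplementary result.

\bigskip
\noindent Proof of Proposition~\ref{prop:limit}: We first show that the distribution of $\|W(1)\|$ has unbounded support and no atoms. This is clear under (B.1). Under (B.3) we use a classical convexity argument; see Tsirelson (1975) and Davydov et al. (1998) for much finer results on Gaussian suprema.

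Put $\xi=K(\cdot,1)$, and enlarge its index set by symbols $s-$ standing for left limits, so that $|\xi|$ attains its supremum. Each variable of the enlarged family is zero or an almost sure limit of variables $\xi(v)$ with $v$ rational. Such limits of jointly Gaussian variables also hold in $L^2$. Hence the enlarged family is Gaussian, and we still write $\Gamma$ for its covariance. Moreover, $\Gamma(s,s)>0$ implies that $\Gamma(s,v)\ne0$, and so $\Gamma(v,v)>0$, for some rational $v$. In particular, $\|\xi\|\ge|\xi(v)|$ is almost surely positive and has unbounded support.

Almost surely, $\xi$ vanishes at all indices of zero variance simultaneously. Indeed, any subset of the line has a countable subset that approximates each remaining point from both sides: take a countable dense subset and add the countably many points that are isolated on one side. Apply this to $\{s:\Gamma(s,s)=0\}$ and $\{s:\Gamma(s-,s-)=0\}$, and use the right continuity of $\xi(s)$ and the left continuity of $\xi(s-)$.

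Fix $a>0$. For rational $v$ with $\Gamma(v,v)>0$, write $\xi=\eta_v+\xi(v)f_v$, where $f_v=\Gamma(\cdot,v)/\Gamma(v,v)$ and $\eta_v$ is independent of $\xi(v)$. By convexity, $L_v=\{y\in\R:\|\eta_v+yf_v\|\le a\}$ is an interval, possibly empty, determined by $\eta_v$. Almost surely, then, no $\xi(v)$ is an endpoint of its $L_v$. Suppose now that $\|\xi\|=a$. Outside a null set, $|\xi(s)|=a$ at an index $s$ of positive variance, and $f_v(s)\ne0$ for some $v$. We have $\xi(v)\in L_v$, while moving $y$ away from $\xi(v)$ in one of the two directions makes $|\eta_v(s)+yf_v(s)|>a$. Thus $\xi(v)$ is an endpoint of $L_v$. We conclude that $P(\|\xi\|=a)=0$.

In both settings, $W(1)$ is uncorrelated with all the $\Delta_u(W)$. It is therefore independent of the bounded continuous function $g(u)=\|\Delta_u(W)\|$, and conditioning on $g$ proves (a).

For (b), write $G=\phi(\|W(1)\|)$, where $\phi(a)$ is the Lebesgue measure of $\{u:g(u)\ge a\}$. Suppose that $\phi(a)=\phi(a')\in(0,1)$ with $a<a'$. Then $g$ takes a value below $a$ and a value at least $a'$. By continuity it spends positive time in $(a,a')$, which contradicts $\phi(a)=\phi(a')$. So $\phi$ takes each value $x\in(0,1)$ at most once, and conditioning on $g$ gives $P(G=x)=0$.

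For (c), $G=0$ on the event $\{\|W(1)\|>\sup_ug(u)\}$, which has positive probability. If $b<1$, fix $u\in(0,1-b)$. The time intervals defining $\Delta_u(W)$ and $\Delta_{u+b}(W)$ overlap in length $b^2$, which makes these two variables uncorrelated. Each is distributed as $\sqrt{1-b}\,W(1)$. Thus $g(u)$, $\|W(1)\|$ and $g(u+b)$ are independent with unbounded supports, and $g(u)<\|W(1)\|<g(u+b)$ with positive probability. On that event $0<G<1$, by the continuity of $g$.
\eop

\centerline{\bf\large References}
\medskip

\refitem Andrews, D. W. K. (1984) Non-strong mixing autoregressive processes. {\it Journal of Applied Probability}, 21, 930-934.

\refitem Bickel, P. J. and Wichura, M. J. (1971) Convergence criteria for multiparameter stochastic processes and some applications. {\it Annals of Mathematical Statistics}, 42, 1656-1670.

\refitem Cremers, H. and Kadelka, D. (1986) On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. {\it Stochastic Processes and their Applications}, 21, 305-317.

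\refitem Darling, D. A. and Kac, M. (1957) On occupation times for Markoff processes. {\it Transactions of the American Mathematical Society}, 84, 444-458.

\refitem Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998) {\it Local Properties of Distributions of Stochastic Functionals}, Providence: American Mathematical Society.

\refitem Huang, Y. and Shao, X. (2016) Coverage bound for fixed-$b$ subsampling and generalized subsampling for time series. {\it Statistica Sinica}, 26, 1499-1524.

\refitem Kiefer, N. M. and Vogelsang, T. J. (2005) A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. {\it Econometric Theory}, 21, 1130-1164.

\refitem Lahiri, S. N. (2001) Effects of block lengths on the validity of block resampling methods. {\it Probability Theory and Related Fields}, 121, 73-97.

\refitem Politis, D. N. and Romano, J. P. (1994) Large sample confidence regions based on subsamples under minimal assumptions. {\it Annals of Statistics}, 22, 2031-2050.

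\refitem Politis, D. N., Romano, J. P. and Wolf, M. (1999) {\it Subsampling}, New York: Springer.

\refitem Shao, X. and Politis, D. N. (2013) Fixed $b$ subsampling and the block bootstrap: improved confidence sets based on $p$-value calibration. {\it Journal of the Royal Statistical Society, Series B}, 75, 161-184. arXiv:1204.1035.

\refitem Tsirelson, B. S. (1975) The density of the distribution of the maximum of a Gaussian process. {\it Theory of Probability and its Applications}, 20, 847-856.

\refitem Volgushev, S. and Shao, X. (2014) A general approach to the joint asymptotic analysis of statistics from sub-samples. {\it Electronic Journal of Statistics}, 8, 390-431. arXiv:1305.5618.

\end{document}
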